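# How Robust to Label Noise Can a Polynomial Loss Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor cross entropy replaces the logarithm by a polynomial of order $t$, and its known guarantees under label noise improve as $t$ decreases. However, these guarantees are measured in the units of the loss itself. In this paper, we ask how well the best loss of order $t$ can recover the clean class probabilities. With $k$ classes and uniform noise of unknown rate at most $\eta$, the worst-case $\ell_1$ error is of order $\eta\sqrt{k/t}$ for Taylor cross entropy once it is made proper. It is $\eta\sqrt k/t$ for the best separable polynomial loss, and $\eta\sqrt k/(t\log t)$ for the best of all polynomial losses. These rates, capped at 1, are tight for $2\le t\le k^{1/2-\delta}$. Hence low order limits robustness, and losses that couple the classes beat all separable ones by exactly a logarithmic factor. We also find the optimal rate under class-conditional noise, where this advantage disappears.

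## 1 Introduction

Categorical Cross Entropy (CCE) is unbounded, so a few wrong labels can dominate its risk. To address this, Feng et al. [2020] truncate its Taylor series and obtain the Taylor Cross Entropy (TCE) loss
$$\mathcal L_{t\text{-CE}}(p,y)=\sum_{i=1}^t\frac{(1-p_y)^i}{i}.$$
They relate its lowest orders to Mean Absolute Error (MAE) and Mean Squared Error (MSE). They also prove risk bounds under uniform and class-conditional noise, which are tightest for small $t$.

Each of these bounds concerns a different risk, so they do not say which order gives the best predictions. Nor do they say whether the Taylor coefficients make good use of a given order. We therefore ask: *among all polynomial losses of order $t$, which keeps the noisy risk minimizer closest to the clean class probabilities, and how close is that?*

Table 1 gives the answer. The lower bounds in its last row allow arbitrary polynomials in all $k$ predicted probabilities. They assume no convexity, symmetry, properness or bound on the coefficients.

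| Loss | Uniform noise | Class-conditional noise |
|---|---|---|
| TCE | $1$ | $1$ |
| TCE made proper | $\eta\sqrt{k/t}$ | not studied |
| Best separable loss of order $t$ | $\eta\sqrt k/t$ | $\min\{\eta\sqrt k,\sqrt{\eta k}/t\}$ |
| Best loss of order $t$ | $\eta\sqrt k/(t\log t)$ | $\min\{\eta\sqrt k,\sqrt{\eta k}/t\}$ |

*Table 1: Worst-case $\ell_1$ error for $2\le t\le k^{1/2-\delta}$, up to constants depending only on $\delta>0$. Every entry is capped at 1.*

Our contributions are as follows:

- We prove lower bounds for every polynomial loss under both noise models (Theorems 2 and 4).
- We determine the error of TCE, and give explicit separable losses that do at order $\sqrt t$ what its proper version does at order $t$ (Theorems 1 and 3).
- We construct a non-separable loss that matches the lower bound under uniform noise, including its logarithm (Theorem 5).

## 2 Related Work

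**Robust and polynomial losses.** Symmetric losses tolerate uniform noise [Ghosh et al., 2017], and Paquin et al. [2026] study how to symmetrize a given loss. Symmetry protects the predicted label but obstructs probability estimation [Charoenphakdee et al., 2019]. Loss correction [Patrini et al., 2017] recovers probabilities but requires the noise rates. PolyLoss [Leng et al., 2022] tunes the Taylor coefficients empirically. The order also has an operational meaning: it is the number of samples from a model needed to estimate its loss without bias [Kimpara et al., 2023].

**From risk to probabilities.** Haghtalab et al. [2019] show that MSE has no dimension-free Pinsker inequality. Bao and Takatsu [2024] bound estimation error by the regret of a given proper loss, and Beretta et al. [2026] find the sharp constants for the Tsallis family. Rohatgi et al. [2025] study log loss and its alternatives under misspecification, in terms of sequence length. We know of no earlier work that optimizes robustness over all losses of a given order.

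**Polynomial methods.** Saving a square root in degree is classical [Newman and Rivlin, 1976]. Related approximations are used in entropy estimation [Wu and Yang, 2016], and degree about $\sqrt k$ appears in the entropy lower bound of Bun et al. [2018]. Section 4 borrows the idea of sampling a set and testing its mass from Brassard et al. [1998] and Bravyi et al. [2011]. It describes a polynomial by an algorithm, in the manner of Sherstov [2018].

## 3 Polynomial Losses under Label Noise

We first define the error and collect three lemmas. We then analyze TCE and turn to general polynomial losses.

### 3.1 Preliminaries

Let $\Delta$ be the probability simplex in $\mathbb R^k$, $k\ge2$, with vertices $e_j$ and centre $u$. For a loss $\mathcal L$ and any $q\in\mathbb R^k$, write $\mathcal L(p,q)=\sum_yq_y\mathcal L(p,y)$. The loss has *order $t$* if each $\mathcal L(\cdot,y)$ is a polynomial of total degree at most $t$. It is *separable* if $\mathcal L(p,y)=\ell(p_y)+\sum_jm(p_j)$ for polynomials $\ell,m$ of degree at most $t$. MAE, MSE and TCE are separable. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

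Fix $0<\eta\le1/2$. Label noise changes the clean class probabilities $q(x)$ to $Tq(x)$. Under *uniform* noise, $Tq=(1-a)q+au$ with unknown $a\in[0,\eta]$, so the flip rate is $a(k-1)/k$. Under *class-conditional* noise, $T$ is an unknown transition matrix with diagonal entries at least $1-\eta$. Define
$$\mathcal E(\mathcal L)=\sup\Big\{\mathbb E\|f(x)-q(x)\|_1:\ \mathbb E\mathcal L(f(x),Tq(x))\le\mathbb E\mathcal L(q(x),Tq(x))\Big\}.$$
The supremum is over input distributions, maps $f,q$ into $\Delta$, and allowed $T$. This is the worst-case error of a noisy risk minimizer over a hypothesis class containing $q$. It is at most 2, and rescaling the loss does not change it. We write $\mathcal E^{\rm U}$ and $\mathcal E^{\rm C}$ for the two noise models.

A convex polynomial $\Phi$ of degree $t$ defines the proper loss $\mathcal L_\Phi(p,y)=-\Phi(p)-\langle\nabla\Phi(p),e_y-p\rangle$ of order $t$ [Savage, 1971]. With $H_p[h]=h^\top\nabla^2\Phi(p)h$, its regret is
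$$D_\Phi(q,p)=\mathcal L_\Phi(p,q)-\mathcal L_\Phi(q,q)=\int_0^1(1-s)H_{p+s(q-p)}[q-p]\,ds.$$

**Lemma 1.** *Suppose $\|h\|_1^2\le MH_p[h]$ whenever $p\in\Delta$ and $\sum_jh_j=0$. Then*
$$\mathcal E(\mathcal L_\Phi)\le2\eta+\big(2M\sup\nolimits_{T,q}D_\Phi(Tq,q)\big)^{1/2}.$$
*If also $H_p[p-u]\le C$ on $\Delta$, then $\mathcal E^{\rm U}(\mathcal L_\Phi)\le C'\eta(1+\sqrt M)$.*

*Proof.* A feasible $f$ satisfies
$$\mathbb E\|f-Tq\|_1^2\le2M\,\mathbb ED_\Phi(Tq,f)\le2M\,\mathbb ED_\Phi(Tq,q),$$
and $\|Tq-q\|_1\le2\eta$. Under uniform noise, at each point $p$ between $q$ and $Tq$ we have $Tq-q=\lambda(u-p)$ with $0\le\lambda\le2\eta$. Hence $D_\Phi(Tq,q)\le2C\eta^2$. □

If $\Phi(p)=\sum_j\phi(p_j)$, the loss is separable, and we call $w=\phi''$ its *weight*. When $w(x)\ge1/(x+b)$, Cauchy–Schwarz gives $M=1+kb$. Since $\sum_j(p_j-1/k)^2/(p_j+1/k)\le2$, we obtain
$$\frac1{x+b}\le w(x)\le\frac C{x+b},\quad b\ge\frac1k\quad\Longrightarrow\quad H_p[p-u]\le 2C,\quad\mathcal E^{\rm U}\le C'\eta\sqrt{kb}.\tag{1}$$

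For lower bounds we use only the noises $Tq=(1-a)q+a\mu$ with $a\le\eta$. The *target* $\mu$ is $u$ in the uniform model, and any vertex in the class-conditional model. Given a polynomial loss, let
$$G=\max_{p,q,T}\big[\mathcal L(q,Tq)-\mathcal L(p,Tq)\big]\ge0$$
be the largest advantage of a competitor over the truth. Let $T^*$ attain it, and put $P(q)=\mathcal L(q,T^*q)$.

**Lemma 2.** *A random pair $(p,q)$ in $\Delta$ gives $\mathcal E(\mathcal L)\ge\frac12\mathbb E\|p-q\|_1$ under either of the following conditions:*

1. *$\mathbb E[q\mid p]=p$ and $\mathbb E[P(p)-P(q)]\le G$;*
2. *$\mathbb E[\mathcal L(p,q-p)-\mathcal L(q,q-p)]\le G$.*

*Moreover, for $p\in\Delta$ and a target $\mu$, put $p^x=(1-x)p+x\mu$ and $\lambda(x)=\mathcal L(p^x,\mu-p)$. Then*
$$|\lambda(x)-\lambda(0)|\le\frac{CG}\eta\Big(1+\frac x\eta\Big),\qquad0\le x\le\tfrac34.\tag{2}$$

*Proof.* Use the noise $T^*$, and give half of the input mass to a pair attaining $G$. On the other half, under condition 1, let $q$ be the truth and $p$ the competitor. The competitor's excess risk there is $\mathbb E[P(p)-P(q)]$. Under condition 2, assign the two roles by a fair coin. The excess risk is then $(1-a)/2$ times the expectation in that condition. In both cases the total excess risk is nonpositive.

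The affine function $y\mapsto\mathcal L(p^x,p^y)$ has slope $\lambda(x)$. For $y\in[x,x+\eta/4]$, the point $p^y$ is an allowed noisy version of $p^x$. So on this interval the function exceeds $\min_f\mathcal L(f,p^y)$ by an amount in $[0,G]$. If $|x-x'|\le\eta/8$, the two affine functions thus differ by at most $G$ on an interval of length $\eta/8$. Their slopes differ by at most $16G/\eta$, and chaining gives (2). □

We use three classical facts about polynomials of degree $m$ [DeVore and Lorentz, 1993].

- Markov's inequality: $\|Q'\|_\infty\le2m^2\|Q\|_\infty/l$ on an interval of length $l$.
- Bernstein's inequality: $\|Q'\|_\infty\le m\|Q\|_\infty$ for trigonometric polynomials.
- The growth bound: $|Q(x)|\le e^{Cm\sqrt{|x|}}\max_{[0,1]}|Q|$ for complex $|x|\le1$.

For an integer $s\ge1$, the Jackson kernel $K_s(\sin^2\phi)=\big(\frac{\sin s\phi}{s\sin\phi}\big)^4$ is a polynomial of degree $2s-2$ with $K_s(0)=1$.

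**Lemma 3.** *1) On $[0,1]$, we have $0\le K_s(x)\le\min\{1,(s^2x)^{-2}\}$ and $|K_s'|\le4s^2$. If $s\ge2$, then $1-K_s(x)\ge c\min\{1,s^2x\}$.*

*2) Let $y_j=\frac14\sin^2\frac{j\pi}{12n}$ for $0\le j\le6n$, so that $\frac{j^2}{144n^2}\le y_j\le\frac{j^2}{50n^2}$. If $\deg Q\le n$ and $|Q(y_j)|\le j^4$ for all $j$, then $|Q'(y)|\le Cn^2$ and $|Q''(y)|\le Cn^4$ for $|y|\le c/n^2$.*

*Proof.* 1) The upper bounds follow from the definition and Markov's inequality. They imply the lower bound when $s^2x\ge2$. Otherwise, Fejér's formula gives $1-K_s\ge2s^{-2}\sum_{|j|<s}(s-|j|)\sin^2j\phi$. The terms with $|j|\le s/2$ have $|j\phi|\le\pi/2$ and contribute at least $cs^2x$.

2) The polynomial $g(x)=Q(x/4)K_n(x)$ has degree at most $3n$, and $|g(4y_j)|\le6^4$. Bernstein's inequality for $g(\sin^2(\phi/2))$ gives $\|g\|_\infty\le6^4+\frac\pi4\|g\|_\infty$ on $[0,1]$. By the growth bound, $g$ and $K_n$ are bounded by $C$ on the complex disc $|x|\le n^{-2}$. Hence $|K_n|\ge1/2$ on a disc of radius $c/n^2$, and $Q(x/4)$ is bounded there. Cauchy's estimates finish the proof. □

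### 3.2 Taylor Cross Entropy Loss

TCE is not proper, but it can be repaired by charging the next Taylor term to every class:
$$\mathcal L_t^+(p,y)=\mathcal L_{t\text{-CE}}(p,y)+\sum_{j=1}^k\frac{(1-p_j)^{t+1}}{t+1}.$$
For $t=1$ this is half of MSE plus a constant.

**Theorem 1.** *1) If $t<k$, then $\mathcal E(\mathcal L_{t\text{-CE}})\ge1$, even without noise. 2) The loss $\mathcal L_t^+$ is proper, and $\mathcal E^{\rm U}(\mathcal L_t^+)\asymp\min\{1,\eta\sqrt{k/t}\}$ for $t\le k$.*

*Proof.* The negative derivative of TCE is $w(x)=(1-(1-x)^t)/x$, which lies in $[1,t]$.

1) Let $q_1=1/2$, let the other entries be equal, and put $C_t=\sum_{i\le t}1/i$. Then $\|q-e_1\|_1=1$, and
$$\mathcal L_{t\text{-CE}}(q,q)\ge\tfrac14+\tfrac12\Big(C_t-\tfrac t{2(k-1)}\Big)\ge\tfrac12C_t=\mathcal L_{t\text{-CE}}(e_1,q).$$

2) Up to a constant, $\mathcal L_t^+$ is the separable proper loss with weight $w$. Since $(1-x)^t\le1/(1+tx)$ and $w\le\min\{t,1/x\}$, Eq. (1) applies with $b=1/t$. Conversely, noise of rate $\eta$ gives $G\ge D_\Phi(Te_1,e_1)\ge\eta^2/8$. Obtain $q$ from $u$ by adding $\varepsilon/k$ to $\lfloor k/2\rfloor$ entries and subtracting it from as many others. For the pair $(u,q)$, the quantity in condition 2 of Lemma 2 is at most $t\varepsilon^2/k$. So we may take $\varepsilon=c\min\{1,\eta\sqrt{k/t}\}$. □

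### 3.3 Theoretical Analysis

**Theorem 2.** *Under uniform label noise, every loss of order $t\ge2$ satisfies*
$$\mathcal E^{\rm U}(\mathcal L)\ge c\min\Big\{1,\ \eta\Big(1+\frac{\sqrt k}{t\log t}\Big)\Big\}.$$

*Proof.* The truth $e_1$ with noise rate $\eta$ and the truth $(1-\eta)e_1+\eta u$ without noise produce the same labels. One of these two predictions has no larger risk than the other, so $\mathcal E^{\rm U}\ge\eta$. We may therefore put $n=t+1$ and assume $k\ge C_0n^2$ for a large constant $C_0$.

*Step 1: $P$ is nearly affine along rays from $u$.* Fix $p\in\Delta$ and $x\le3/4$. The affine function $y\mapsto\mathcal L(p^x,p^y)-\mathcal L(p,p^y)$ is at least $-G$ at $y=0$ and at most $G$ at $y=x$. By (2), it is $O(G/\eta^2)$ on $[0,1]$. Thus $P(p^x)$ is within $CG/\eta^2$ of $\mathcal L(p,T^*p^x)$, which is affine in $x$.

Let $\iota(v)=v+(1-\sum_jv_j)u$ and $\hat P=P\circ\iota$. It follows that
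$$\Gamma(v)=\hat P(v)-3\hat P(v/2)+2\hat P(v/4)$$
satisfies $|\Gamma(v)|\le B:=CG/\eta^2$ whenever $\iota(v)\in\Delta$. Passing from $\hat P$ to $\Gamma$ multiplies the homogeneous part of degree $d$ by $(1-2^{-d})(1-2^{1-d})$. Inverting this multiplier for $d\ge2$ gives
$$\hat P(v)=\text{affine}+\sum_{i\ge0}(2^{i+1}-1)\,\Gamma(2^{-i}v).\tag{3}$$
We may replace $P$ by its average over permutations of the classes. This preserves the bound on $\Gamma$, and in condition 1 of Lemma 2 it amounts to relabelling the pair at random.

*Step 2: a random background.* Let $I=\lceil2\log_2n\rceil$. For $0\le i<I$ and $1\le j\le6n$, put $M_{ij}=\lceil n^22^{-i}j^{-4}/I\rceil$. Draw $N_{ij}$ independently and uniformly from $\{0,\dots,M_{ij}-1\}$. Let $v$ have $N_{ij}$ entries equal to $2^iy_j$ for each $(i,j)$, and zeros elsewhere. Its sum is at most $1/4$. It has at most $2n^2$ nonzero entries, which we place on coordinates above $k/2$.

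Let $h=\varepsilon/k$ with $\varepsilon\le1/4$, and let $w=h\sum_{l\le k/2}\sigma_le_l$ with independent random signs $\sigma_l$. Put $p=\iota(v)$ and $q=\iota(v+w)$. Both lie in $\Delta$, $\mathbb E[q\mid p]=p$, and $\|p-q\|_1\ge\varepsilon/6$.

*Step 3: adding one sign at a time.* Let $w'$ be the part of $w$ before coordinate $l$, and define
$$Q_i(y)=\mathbb E\big[\Gamma(2^{-i}(v+w')+ye_l)-\Gamma(2^{-i}(v+w'))\big].$$
For $0\le y\le1/4$, both arguments have sum at most $5/8$ and entries at least $-1/(4k)$. So $\iota$ maps them into $\Delta$, and $|Q_i(y)|\le2B$.

If $i<I$, then by symmetry, adding $y_je_l$ has the same effect as increasing $N_{ij}$ by one. The average over $N_{ij}$ telescopes, which gives
$$|Q_i(y_j)|\le2B/M_{ij}\le2BI2^ij^4/n^2.$$
On $[-h,h]$, Lemma 3 now bounds $|Q_i''|$ by $CBI2^in^2$ for $i<I$, and by $CBn^4$ for $i\ge I$. By (3), the $l$-th sign changes $\mathbb E\hat P$ by at most
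$$\sum_i2^i\big|Q_i(2^{-i}h)+Q_i(-2^{-i}h)\big|\le CBh^2\big(n^2I^2+n^42^{-I}\big).$$
Summing over $l$ gives $\mathbb E[P(p)-P(q)]\le CG\varepsilon^2n^2I^2/(\eta^2k)$. Lemma 2 therefore applies with $\varepsilon=c\min\{1,\eta\sqrt k/(nI)\}$. □

**Theorem 3.** *Over separable losses of order $t\ge2$,*
$$\inf_{\mathcal L}\mathcal E^{\rm U}(\mathcal L)\asymp\min\{1,\ \eta(1+\sqrt k/t)\}.$$

*Proof.* For the upper bound, take $s=\min\{\lfloor t/2\rfloor,\lfloor\sqrt k\rfloor\}$ and the weight
$$w_s(x)=\frac{1-K_s(x)}x+s^2K_s(x).\tag{4}$$
The loss has order $2s\le t$. The weight is a convex combination of $1/x$ and $s^2$, so it is at least $1/(x+s^{-2})$. By Lemma 3 it is at most $C/(x+s^{-2})$, and (1) applies.

For the lower bound, again let $n=t+1$ and assume $k\ge C_0n^2$. Now $P(q)=\sum_j\varphi(q_j-1/k)$ with $\deg\varphi\le n$. Put $\gamma(y)=\varphi(y)-3\varphi(y/2)+2\varphi(y/4)$. Then $\gamma(0)=\gamma'(0)=0$, and Step 1 above gives $|\sum_j\gamma(q_j-1/k)|\le B$ on $\Delta$.

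Let $\beta=\max_{|y|\le1/k}|\gamma(y)|$. Take $\lfloor1/(4y_j)\rfloor$ entries of $q$ equal to $1/k+y_j$, and the rest equal to each other. This shows $|\gamma(y_j)|\le8y_j(B+k\beta)$. Lemma 3 then gives
$$|\gamma(y)|\le Cn^2(B+k\beta)y^2\qquad(|y|\le1/k).$$
For large $C_0$ this forces $k\beta\le B$. By the inversion (3), $\varphi(y)$ differs from an affine function by at most $Cn^2By^2$ on this interval. The pair of Step 2 with $v=0$ thus has $|P(p)-P(q)|\le Cn^2B\varepsilon^2/k$. Lemma 2 applies with $\varepsilon=c\min\{1,\eta\sqrt k/n\}$. □

**Theorem 4.** *Under class-conditional label noise, every loss of order $t\ge2$ satisfies*
$$\mathcal E^{\rm C}(\mathcal L)\ge c\min\{1,\ \eta\sqrt k,\ \sqrt{\eta k}/t\}.$$
*If $t^2\log t\le k$, a separable loss of order $t$ attains this bound up to a constant.*

*Proof.* Write $\lambda_{q,j}$ for the function in (2) with base point $q$ and target $e_j$. By (2) and Lemma 3,
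$$|\lambda_{q,j}'(0)|\le C_1G(t^2/\eta+\eta^{-2}).$$
Put $\alpha=k+C_1(t^2/\eta+\eta^{-2})$, and let $q$ be Dirichlet with all parameters $\alpha/k$. For every polynomial $g$, the Dirichlet integration-by-parts formula reads
$$\alpha\,\mathbb E[(q_j-1/k)g(q)]=\mathbb E[q_j\langle\nabla g(q),e_j-q\rangle].$$
It can be checked on monomials, using $\mathbb E[q_jq^\beta]=\frac{\alpha/k+\beta_j}{\alpha+|\beta|}\mathbb Eq^\beta$. Apply it to $g=\mathcal L(\cdot,j)$ and sum over $j$. Since $\sum_jq_j(e_j-q)=0$,
$$\alpha\,\mathbb E\mathcal L(q,q-u)=\mathbb E\sum_jq_j\lambda_{q,j}'(0).$$
Hence $|\mathbb E\mathcal L(q,q-u)|\le G$. Also $\mathbb E\mathcal L(u,q-u)=0$, so $(u,q)$ satisfies condition 2 of Lemma 2.

As $\alpha\ge k$, each $q_j$ has a log-concave Beta law. The mean absolute deviation of a log-concave law is at least a constant times its standard deviation. Thus $\mathbb E\|q-u\|_1\ge c\sqrt{k/\alpha}$, which is the lower bound.

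For the upper bound, take $s=\lfloor t/2\rfloor$ and $w=(1-K_s)/x+kK_s$. Then $w\ge1/(x+1/k)$, so $M=2$ in Lemma 1. Moreover, $w$ lies below the decreasing function
$$\bar w(x)=\min\{4s^2,1/x\}+k\min\{1,(s^2x)^{-2}\}.$$
The noise moves each coordinate by at most $\eta$, and all of them together by at most $2\eta$. Therefore
$$D_\Phi(Tq,q)\le2\eta\int_0^\eta\bar w\le C\eta\big[\log(1+\eta s^2)+k\min\{\eta,s^{-2}\}\big].$$
When $t^2\log t\le k$, the first term is at most a constant times the second. Lemma 1 completes the proof. □

Under class-conditional noise, separable losses are therefore optimal in this range. Under uniform noise, Theorems 2 and 3 differ by a factor $\log t$. We show next that this factor can be gained.

## 4 A Non-Separable Loss That Gains the Logarithm

By Lemma 1, we want a convex $\Phi$ that is nearly affine along rays but strongly curved in the small coordinates. We will take $\Phi(p)=\int_0^1A(sp)s^{-2}ds$, where $A$ behaves like the logarithm of a statistic $z(p)$. This statistic measures the mass on classes of probability about $t^{-2}$. The difficulty is that $z$ already has degree comparable to $t$, so we cannot afford to compose it with a long polynomial.

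### 4.1 A Logarithm of Low Degree

Let $n=4^{D+1}$, $\theta=n^2$ and $\Omega=\{p\in\mathbb R^k:p\ge0,\ \sum_jp_j\le1\}$. Define
$$\rho(x)=(1+\theta x)^{-1/12},\qquad\chi(x)=\min\{1,\theta x\}\rho(x),\qquad\omega(x)=\theta\sum_{d=0}^{D+1}16^{-13d/12}K_{n4^{-d}}(x).$$
Lemma 3 gives $\omega(x)\asymp\theta(1+\theta x)^{-13/12}$ on $[0,1]$. For the lower bound, use the first term with $16^d\ge8\theta x$, or the last term if there is none.

Put $\psi(x)=\int_0^xy\,\omega(y)dy$ and $z(p)=\sum_j\psi(p_j)$. Then $\deg z\le2n$, $\psi'\asymp\chi$ and $\psi\asymp x\chi$. Since $\chi\le1$ and $\int_0^\infty\chi(x)dx/x\le C$,
$$z(p)\le C,\qquad\int_0^1z(sp)s^{-2}ds\le C\qquad(p\in\Omega).\tag{5}$$

For $x\in\Omega$, let $W(x)=\sum_j\chi(x_j)$. Let $x^{(j)}$ be $x$ with its $j$-th entry set to zero, and write $\delta_jg(x)=g(x)-g(x^{(j)})$. Throughout this section, $i\ne j$ in mixed differences and mixed derivatives.

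**Lemma 4.** *There is a polynomial $g$ of degree at most $4n$, with $g(0)=1$ and $0\le g\le1$ on $\Omega$, such that:*

1. *$|\delta_jg|\le C(1+W)\rho(x_j)$ and $|\delta_i\delta_jg|\le C(1+W)\rho(x_i)\rho(x_j)$ on $\Omega$;*
2. *$g\le C(1+W)^{-1/2}$ when $x\in\Omega$ and $\sum_jx_j\le2^{-9}$.*

*Proof.* Take a complete binary tree with depths $0,\dots,D$. Put $b_d=16^d/\theta$, $\pi_d=2^{-d/3}$ and $K^{(d)}=K_{n4^{-d}}$. Note that $\pi_d=(\theta b_d)^{-1/12}$ and $b_{D+1}=1$.

Place each mass $x_j$ at an independent uniform leaf, and process the nodes upward. The input $Y_\nu$ of a leaf is the mass placed there. The input of any other node is the sum of its children's outputs. A node at depth $d$ draws $V_\nu$ uniformly from $[0,1]$ and acts as follows:

- If $V_\nu\le K^{(d)}(Y_\nu)$, it *keeps* its input and outputs $Y_\nu$.
- Otherwise it *discards* its input, outputs 0, and raises an *alarm* with probability $\pi_d$.

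Let $g(x)$ be the probability of no alarm. Summing over placements and decisions shows that $g$ is a polynomial of degree at most $\sum_d2^d\cdot2n4^{-d}\le4n$.

*Proof of 1.* Condition on the leaf of $j$, and consider its path to the root. Let $Z_d$ be the mass, other than $x_j$, that joins this path at depth $d$. Put $B_d=\sum_{d'\ge d}Z_{d'}$. A coordinate $i$ contributes to $Z_d$ with probability at most $2^{-d}\min\{1,(b_{d+1}/x_i)^2\}$. Also
$$\min\{1,\theta x_i\}\min\{1,(b_{d+1}/x_i)^2\}\le C\chi(x_i)/\pi_d.$$
Since $2^{-d}=\pi_d^3$, summing over coordinates and depths gives
$$\mathbb E\min\{1,\theta B_d\}\le CW\pi_d^2.\tag{6}$$

Now fix everything off the path. Modify the path process so that it ignores the joining masses up to and including its first discard. Let $\tau$ be the depth of that discard, with $\tau=-1$ and $\pi_{-1}=0$ if there is none. The law of $\tau$ depends only on $x_j$, and $\Pr(\tau\le d)\le\min\{1,(b_{d+1}/x_j)^2\}$. Summing geometric series gives
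$$\sum_{d=0}^D\Pr(\tau\le d)\,\pi_d^l\le C\rho(x_j)^l\qquad(l=1,2).\tag{7}$$

Run the original and modified processes with the same random variables. They first disagree at depth $d$ with probability at most $\Pr(\tau\le d)\min\{1,4B_d/b_d\}$. After a common discard they coincide.

After depth $\tau$, the modified process is the process for $x^{(j)}$ with the masses $Z_d$, $d\ge\tau$, deleted. Restoring them changes each input by at most $B_{\max(\tau,0)}$ until the decisions disagree. As $\sum_d4/b_d\le5\theta$, this changes the probability of no alarm by at most $\min\{1,5\theta B_{\max(\tau,0)}\}$.

Averaging over the off-path randomness and using (6) and (7), we get
$$\big|g(x)-(1-a(x_j))\,g(x^{(j)})\big|\le CW\rho(x_j)^2,\qquad a(x_j):=\mathbb E\pi_\tau\le C\rho(x_j).\tag{8}$$
This bounds $\delta_jg$. For the mixed difference, assume $\rho(x_j)\le\rho(x_i)$. Subtracting (8) at $x^{(i)}$ from (8) at $x$ gives
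$$\delta_i\delta_jg=-a(x_j)\,\delta_ig(x^{(j)})+O(W\rho(x_j)^2),$$
which proves the claim.

*Proof of 2.* Put $h_\nu=1$ if $\nu$ discards, and $h_\nu=\min\{1,Y_\nu/b_d\}$ otherwise, where $d$ is its depth. Let $X=\sum_\nu\pi_dh_\nu$. By Lemma 3, a node discards with probability at least $c\min\{1,Y_\nu/b_d\}$. So for a small constant $\gamma>0$, each factor $\mathbf 1[\text{no alarm at }\nu]\,e^{\gamma\pi_dh_\nu}$ has conditional mean at most 1. For every $v\ge1$ this gives
$$g(x)\le e^{-\gamma v}+\Pr(X\le v).$$
It suffices to prove $\Pr(X\le v)\le Cv^8/W$, and then take $v=W^{1/16}$ when $W\ge1$.

Let $d_0$ be least with $(v+5)\pi_{d_0}^2\le1/32$. If $d_0>D$, then $v^6\ge c\theta\ge cW$ and the claim is trivial. Otherwise, let $d_j$ be the least depth $d\ge d_0$ with $b_d\ge32x_j$. We have $d_j\le D$ because $x_j\le2^{-9}$.

Call $j$ *good* if its mass reaches the input of its ancestor at depth $d_j$, and that input is at most $b_{d_j}$. Then
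$$X\ge\sum_{j\text{ good}}\pi_{d_j}x_j/b_{d_j}\ge cv^{-7}\sum_{j\text{ good}}\chi(x_j).\tag{9}$$
Indeed, if $d_j>d_0$ then $b_{d_j}\asymp x_j$. If $d_j=d_0$, the summand is $\pi_{d_0}^{13}\theta x_j$, and $\pi_{d_0}^2\ge c/v$.

Run the process for $x^{(j)}$ with the same random variables, and mark its quantities by a prime. Only one path is affected, so $|X-X'|\le\sum_d\pi_d\le5$. Condition on the other leaves and on all decisions of the primed process, and suppose $X'\le v+5$.

The leaf of $j$ is still uniform. The sum of $h'_\nu$ along its path, over depths at least $d_0$, has mean at most $\pi_{d_0}^2X'\le1/32$. With probability at least $1/2$ it is at most $1/16$. In that case these nodes all keep, and
$$\sum_{d\ge d_j}(Y'_\nu+x_j)/b_d\le1/8.$$
Each such $V_\nu$ is conditionally uniform on an interval starting at 0. So it exceeds $K^{(d)}(Y'_\nu+x_j)$ with probability at most $4(Y'_\nu+x_j)/b_d$. With probability at least $1/2$ none of these events occurs at depths $d\ge d_j$, and then $j$ is good. Consequently
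$$\Pr(j\text{ good},\ X\le v+10)\ge\tfrac14\Pr(X'\le v+5)\ge\tfrac14\Pr(X\le v).$$
Taking the expectation of (9) on the event $X\le v+10$ gives $v+10\ge cv^{-7}W\Pr(X\le v)$, as required. □

Applying $g$ to a random sample of classes turns it into a rough test of the size of $z$.

**Lemma 5.** *Let $r\le\theta^{1/13}$ be a power of two, possibly below 1, and write $y=rz(p)$ and $\psi'_j=\psi'(p_j)$. There is a polynomial $\Pi$ of degree at most $5n$, with $\Pi(0)=1$, such that on $\Omega$*
$$0\le\Pi\le\min\{1,C(1+y)^{-1/2}\},\quad|\partial_j\Pi|\le C(1+y)r\psi_j',\quad|\partial_i\partial_j\Pi|\le C(1+y)r^2\psi_i'\psi_j'.$$

*Proof.* If $r<1$, then $y\le C$ and we take $\Pi=1$. Assume $r\ge1$.

When $\sum_jx_j\le2^{-9}$, we may replace $\rho$ by $\chi$ in Lemma 4. Indeed, each difference vanishes when a differenced variable is zero. Markov's inequality on $[0,1/4]$ therefore supplies the factor $C\theta x_j$ for each such variable below $1/\theta$. Varying one coordinate changes $W$ by at most 1.

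Let $\bar g(x)=\mathbb Eg(U_1x_1,\dots,U_kx_k)$, where the $U_j$ are independent with a fixed smooth density supported in $[2^{-10},2^{-9}]$. Let $\mathcal D_j$ stand for either $\delta_j$ or $x_j\partial_j$. Integration by parts in $U_j$ reduces the second operator to the first, and $\chi(U_jx_j)\asymp\chi(x_j)$. Hence, on $\Omega$,
$$|\mathcal D_j\bar g|\le C(1+W)\chi(x_j),\qquad|\mathcal D_i\mathcal D_j\bar g|\le C(1+W)\chi(x_i)\chi(x_j).\tag{10}$$

Make $r$ independent draws, each returning class $j$ with probability $p_j$ and nothing otherwise. Let $S_r$ be the set of classes seen, and let $p_S$ be $p$ with the entries outside $S$ set to zero. Define $\Pi(p)=\mathbb E\bar g(p_{S_r})$. Its degree is at most $r+4n\le5n$, and the product rule gives
$$\partial_j\Pi=r\,\mathbb E\big[\bar g(p_{S_{r-1}\cup\{j\}})-\bar g(p_{S_{r-1}})\big]+\mathbb E\big[\mathbf 1_{j\in S_r}\,\partial_j\bar g(p_{S_r})\big].$$
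The first term has a factor $r$ and the operator $\delta_j$. The second has the operator $\partial_j$, and a union bound over the draw returning $j$ gives it the factor $rp_j$. The remaining draws contribute at most $r\sum_lp_l\chi(p_l)\le Cy$ to $\mathbb EW$. So (10) bounds $\partial_j\Pi$ as claimed. Differentiating in $p_i$ gives four terms, with the same two alternatives for each index, and (10) bounds them in the same way.

Finally, classes with $p_j>1/r$ have $\chi(p_j)\le(r/\theta)^{1/12}\le1/r$. Thus
$$\mathbb EW(p_{S_r})\ge c\sum_j\chi(p_j)\min\{1,rp_j\}\ge c'y-C.$$
The events $j\in S_r$ are negatively correlated and $\chi\le1$, so the variance of $W(p_{S_r})$ is at most its mean. Chebyshev's inequality and part 2 of Lemma 4 give $\Pi\le C(1+y)^{-1/2}$. □

We now sharpen these tests and add them up. The result has the same first and mixed derivatives as $\log(z+1/R)$, up to constant factors.

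**Lemma 6.** *Let $R$ be a power of two with $2\le R\le\theta^{1/13}$. There is a polynomial $A$ of degree at most $Cn$, with $A(0)=0$, such that on $\Omega$*
$$\partial_jA\asymp\frac{\psi_j'}{z+1/R},\qquad-\partial_i\partial_jA\asymp\frac{\psi_i'\psi_j'}{(z+1/R)^2}.$$

*Proof.* For $r,y,\Pi$ as in Lemma 5, put $E=1-(1-\Pi^4)^2$ and $F_r=(1-\varepsilon y)E$. We have $0\le E\le\min\{1,C(1+y)^{-2}\}$. So a small absolute constant $\varepsilon$ ensures $|F_r|\le1/(1+\varepsilon y)$.

Integrating the gradient bound along the ray from 0 gives $1-\Pi\le Cy$. Hence $1-E\le Cy^2$ and $|\partial_jE|\le Cyr\psi_j'$. It follows that
$$\partial_jF_r=-r\psi_j'\big(\varepsilon+O(y+y^2)\big),\qquad|\partial_i\partial_jF_r|\le C(1+y)^3r^2\psi_i'\psi_j'.$$

Let $N\ge16$ be a power of two, and put $m=Nr$ and $\xi=mz=Ny$. For positive $p$, consider the ratios
$$\alpha_1=\frac{-\partial_j(F_r^N)}{m\psi_j'},\qquad\alpha_2=\frac{\partial_i\partial_j(F_r^N)}{m^2\psi_i'\psi_j'}.$$
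As $N\to\infty$, the estimates above give $\alpha_l-\varepsilon^le^{-\varepsilon\xi}\to0$ uniformly for bounded $\xi$. They also give
$$|\alpha_l|\le C(1+y)^4(1+\varepsilon y)^{2-N}\le C(1+\xi)^{-8}.$$
Hence $(1+\xi)^3|\alpha_l-\varepsilon^le^{-\varepsilon\xi}|\to0$, uniformly in $n,k,r$ and $p$.

Set $A=\sum_m(1-F_{m/N}^N)$, summed over $m=1,2,4,\dots,R$. For $l=1,2$ and $0\le z\le C$,
$$\sum_mm^le^{-\varepsilon mz}\asymp(z+1/R)^{-l}\asymp\sum_mm^l(1+mz)^{-3}.$$
A sufficiently large absolute constant $N$ therefore gives both claims, with $\deg A\le42Nn$. They extend to the boundary by continuity. □

### 4.2 The Matching Upper Bound

**Theorem 5.** *For every $t\ge2$, there is a proper loss of order $t$ with*
$$\mathcal E^{\rm U}(\mathcal L)\le C\eta\Big(1+\frac{\sqrt k}{t\log(2+\min\{t,k/t^2\})}\Big).$$
*Hence, for $2\le t\le k^{1/2-\delta}$, the optimal error over all losses of order $t$ is $\Theta_\delta\big(\min\{1,\eta\sqrt k/(t\log t)\}\big)$.*

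*Proof.* If $\min\{t,k/t^2\}$ is below a large constant, use the loss of Theorem 3. Otherwise choose a power of four $n\asymp t$ so that all degrees below are at most $t$. Let $R$ be the largest power of two not exceeding $\min\{\theta^{1/13},k/\theta\}$.

Take $A$ from Lemma 6. Both $A$ and $\nabla A$ vanish at 0, so
$$\Phi_1(p)=\int_0^1A(sp)s^{-2}ds$$
is a polynomial of the same degree. Its Hessian $H=\int_0^1\nabla^2A(sp)ds$ satisfies $Hp=\nabla A(p)$. For $p>0$, eliminating the diagonal entries gives
$$H[h]=\sum_j\frac{\partial_jA(p)}{p_j}h_j^2-\sum_{i<j}H_{ij}\frac{(p_jh_i-p_ih_j)^2}{p_ip_j}.$$
The signs in Lemma 6 thus make $\Phi_1$ convex.

Put $\zeta(s)=z(sp)+1/R$ and $Q_s(h)=\sum_j\omega(sp_j)h_j^2$, so that $\zeta'(s)=sQ_s(p)$. Lemma 6 and Lagrange's identity give
$$H[h]\asymp\frac{Q_1(h)}{\zeta(1)}+\int_0^1\frac{s\zeta'(s)}{\zeta(s)^2}\min_\lambda Q_s(h-\lambda p)\,ds.\tag{11}$$
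By integration by parts, the coefficients in (11) have total weight $\Lambda=\int_0^1ds/\zeta(s)\le R$. By Cauchy–Schwarz and (5),
$$\log^2R=\Big(\int_{1/R}^1\frac{ds}s\Big)^2\le\Lambda\int_{1/R}^1\frac{\zeta(s)}{s^2}ds\le C\Lambda.\tag{12}$$

Let $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ is separable with the weight $w_n$ of (4) and has Hessian $H^0$. We verify the two conditions of Lemma 1.

*Curvature along the noise.* By (11), $H[p]\le CQ_1(p)/\zeta(1)\le C$, since $Q_1(p)\asymp z(p)$. Also $H[u]\le C\Lambda\theta/k\le C$. As $H$ is positive semidefinite, $H[p-u]\le C$. The same bound holds for $H^0$ by (1).

*Strong convexity.* Let $\sum_jh_j=0$ and $J=\{j:p_j\le1/\theta\}$. Write $h_J=\lambda p_J+h^\perp$, with $h^\perp$ orthogonal to $p_J$. On $J$ we have $\omega(sp_j)\ge c\theta$, so (11) and (12) give
$$H[h]\ge c\,\theta\log^2R\,\|h^\perp\|_2^2\ge c\,\frac{\theta\log^2R}k\|h^\perp\|_1^2.$$
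Outside $J$, Cauchy–Schwarz gives
$$\|h_{J^c}\|_1^2\le H^0[h]\sum_{j\notin J}(p_j+1/\theta)\le2H^0[h].$$
Since $h$ sums to zero, $|\lambda|\,\|p_J\|_1\le\|h^\perp\|_1+\|h_{J^c}\|_1$. Combining these three bounds,
$$\|h\|_1^2\le C\Big(1+\frac k{\theta\log^2R}\Big)\big(H[h]+H^0[h]\big).$$

Both conditions extend to all of $\Delta$ by continuity. Lemma 1 gives the stated upper bound, and Theorem 2 gives the matching lower bound. □

## 5 Conclusion

We have determined how the order of a polynomial loss limits the recovery of class probabilities from noisy labels. To keep the error $O(\eta)$ at all uniform noise rates, the proper version of TCE needs order $\Theta(k)$ and the best separable loss needs order $\Theta(\sqrt k)$. Every polynomial loss needs order $\Omega(\sqrt k/\log k)$. For orders up to $k^{1/2-\delta}$, coupling the classes gains exactly a factor $\log t$ under uniform noise, and at most a constant under class-conditional noise.

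The results concern population risks and worst-case hypothesis classes. The lower bounds are about probabilities, so they do not rule out good top-1 accuracy at low order. The loss of Section 4 has large constants, and the weight (4) is the natural one to try in practice. One gap remains: when $t=k^{1/2-o(1)}$ and $t=o(\sqrt k)$, Theorems 2 and 5 can differ by a factor of up to $O(\log k)$.

## References

- [Bao and Takatsu, 2024] H. Bao and A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417.
- [Beretta et al., 2026] G. Beretta, T. Cesari, and R. Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744.
- [Brassard et al., 1998] G. Brassard, P. Høyer, and A. Tapp. Quantum cryptanalysis of hash and claw-free functions. In *LATIN*.
- [Bravyi et al., 2011] S. Bravyi, A. Harrow, and A. Hassidim. Quantum algorithms for testing properties of distributions. *IEEE Transactions on Information Theory*.
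- [Bun et al., 2018] M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back. In *STOC*.
- [Charoenphakdee et al., 2019] N. Charoenphakdee, J. Lee, and M. Sugiyama. On symmetric losses for learning from corrupted labels. In *ICML*.
- [DeVore and Lorentz, 1993] R. DeVore and G. Lorentz. *Constructive Approximation*. Springer.
- [Feng et al., 2020] L. Feng, S. Shu, Z. Lin, F. Lv, L. Li, and B. An. Can cross entropy loss be robust to label noise? In *IJCAI*.
- [Ghosh et al., 2017] A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. In *AAAI*.
- [Haghtalab et al., 2019] N. Haghtalab, C. Musco, and B. Waggoner. Toward a characterization of loss functions for distribution learning. arXiv:1906.02652.
- [Kimpara et al., 2023] D. Kimpara, R. Frongillo, and B. Waggoner. Proper losses for discrete generative models. In *ICML*.
- [Leng et al., 2022] Z. Leng et al. PolyLoss: A polynomial expansion perspective of classification loss functions. In *ICLR*.
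- [Newman and Rivlin, 1976] D. Newman and T. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*.
- [Paquin et al., 2026] A. Lemire Paquin, B. Chaib-Draa, and P. Giguère. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347.
- [Patrini et al., 2017] G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*.
- [Rohatgi et al., 2025] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- [Savage, 1971] L. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*.
- [Sherstov, 2018] A. Sherstov. Algorithmic polynomials. In *STOC*.
- [Wu and Yang, 2016] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*.
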